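# A Universal Boosting Function with Guarantees at Every Local Optimum: Theory and Application to Coverage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether boosting, a local transformation of each agent's gradient, can guarantee the quality of the optimum that a multi-agent system reaches. We construct one explicit boosting function, affine in the objective and otherwise independent of it, for which *every* local maximum has a global guarantee. The objective may be nonsmooth and may vary on the scale of the distance between agents. A deterministic, memoryless Distributed Boosting Scheme (DBS) attains the guarantee in polynomially many moves. For coverage control among polygonal obstacles, with bounded total sensing capacity, every boosted local maximum achieves a fraction $(1-e^{-p_0})/p_0\ge 1-1/e$ of the global optimum, up to an error polynomially small in the number of agents. Here $p_0$ is the peak detection probability. The fraction tends to $1$ for weak sensors, and improves to $1/\zeta(3)\approx0.83$ for short-range exponential sensors.

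## I. Introduction

Many cooperative tasks require a team of identical agents to choose positions that maximize a shared objective. Gradient ascent suits such tasks because each agent needs only nearby information and keeps no history. Its weakness is that the team stops at the first local optimum it meets. That optimum can be poor for two reasons: (i) the agents are badly allocated among distant regions, or (ii) they are badly arranged within each region. A global guarantee has to control both.

### A. Literature Review

For the coverage problem of [3], the standard guarantees come from greedy placement. Submodularity gives the factor $1-1/e$, and curvature measures improve it [4], [5]. Greedy placement compares candidate sites across the whole mission space. For a related locational cost, a constant factor is obtained in [6] by passing relocation proposals through the network. Neither approach constrains the equilibria of a gradient law started from an arbitrary state.

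A second line of work treats the team as a probability distribution. Convergence is proved in [7] under geodesic convexity, and deterministic particle approximations of a diffusion are analyzed in [8]. Swarm gradient dynamics [9], [10] seek global optima with a density-dependent temperature. Related particle methods and landscapes are studied in [11], [12]. These works concern functionals of the agent distribution. When sensing radii are comparable to the spacing between agents, the limiting distribution does not determine the coverage value, so difficulty (ii) remains.

### B. Background work

Boosting functions were introduced in [2]. Welikala and Cassandras [1] developed a distributed version, studied its convergence to stationary points, and reported improved coverage in simulations. Their boosting functions are designed mainly for one application, and no bound relative to the global optimum is given. They conclude by raising the question of boosting functions that work regardless of the application. This paper answers that question for large teams.

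The construction borrows several ideas. Optimizing a potential of the objective goes back at least to [13]. Comparing local optima with averages through a Laplacian is due, in discrete problems, to Grover [14]. Non-oblivious local search [15] likewise ascends a surrogate objective. Our density term combines $P$-Boosting [2] with the density-dependent temperature of [9]. Its gradient estimate is a static analogue of one used for blob methods [8], [16].

### C. Contributions

We first bound the objective at every local maximum of a fixed transformation of it (Theorem 1). The transformation solves no optimization problem and uses no target distribution. A single Laplacian inequality controls the local arrangement and also supplies the regularity needed to control the global allocation. We then give a DBS that reaches such a state (Theorem 2), and derive the coverage guarantees (Theorem 3). To our knowledge, these are the first approximation guarantees for boosting in the sense of [1], [2].

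The results are asymptotic in the team size. The exponents are small and have not been optimized, so nothing is claimed for teams as small as those simulated in [1].

### D. Organization

Section II formulates the problem and defines the boosting function. Section III analyzes its local optima and the DBS. Section IV treats coverage control, and Section V concludes.

## II. Problem Formulation

We consider the problem
$$H^*=\sup_{\mathbf s\in F^N}H(\mathbf s),\qquad \mathbf s=(s_1,\dots,s_N).\tag{1}$$
The feasible space $F\subset\mathbb R^m$ is the closure of a bounded connected open set $F^\circ$ that is locally the region above a Lipschitz graph. Obstacles are allowed. Let $D(x)=\operatorname{dist}(x,\mathbb R^m\setminus F)$ be the *clearance*, and let $F_b=\{D\ge b\}$. Until Section IV, the positive constants $c,C$ depend only on $F$. The number $N$ is always assumed to exceed such a constant.

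We use a standard property of Lipschitz domains [17], [18]. There are a smooth compactly supported vector field $v$ and a constant $c_0>0$ such that
$$D(x+rv(x))\ge c_0r\quad(x\in F,\ 0\le r\le c_0),\qquad v\cdot n\ge c_0\ \text{ a.e. on }\partial F,\tag{2}$$
where $n$ is the inward normal. The segments in (2) carry every point into a fixed compact subset of $F^\circ$. Hence, for small $b$, any two points of $F_b$ are joined in $F_{cb}$ by a path of length at most $C$.

**Assumption 1.** The function $H:(\mathbb R^m)^N\to\mathbb R$ is Borel and invariant under permutations of the agents. There is a probability density $\kappa$ on $\mathbb R^m$ such that, with the undisplayed states fixed arbitrarily:

1. $|H(y,\dots)-H(y',\dots)|\le 1/N$.
2. Mixed differences satisfy
$$|H(y,z,\dots)-H(y',z,\dots)-H(y,z',\dots)+H(y',z',\dots)|\le \frac1{N^2}\Big(1+\sum_{u\in\{y,y'\}}\sum_{u'\in\{z,z'\}}\kappa(u-u')\Big).$$
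3. $|H(y,\dots)-H(y',\dots)|\le|y-y'|/D(y)$ whenever $y\in F^\circ$.

Both $H$ and $\kappa$ may depend on $N$. Part 2 therefore allows weak interactions between all pairs and strong interactions between close pairs. Constant factors can be removed by rescaling $H$. By part 1, we may add a constant so that $0\le H\le1$.

### A. Escaping local optima using a universal boosting function

Fix the scales
$$\varepsilon=N^{-1/(8(m+2)^2)},\quad \tau=\varepsilon^2,\quad\sigma=\varepsilon^3,\quad \ell=\varepsilon^8,\quad h=\ell^{m+2}=N^{-1/(m+2)}.\tag{3}$$
The boosted objective has three components.

*1) Smoothed objective:* Let $\mathbf Z=(Z_1,\dots,Z_N)$ be standard Gaussian. Let $T$ be an independent exponential variable with mean $2\sigma^2$, common to all agents. Set
$$J(\mathbf s)=\mathbb E\,H(\mathbf s+\sqrt T\,\mathbf Z).$$

*2) Density term:* Let $\mu=\frac1N\sum_i\delta_{s_i}$, let $K$ be the centered Gaussian density with covariance $h^2I_m$, and let $\rho=K*\mu$. Set
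$$Q(\mathbf s)=\int_{\mathbb R^m}f(\rho)\,dx,\qquad f(0)=0,\qquad f'(u)=\varphi(u)=\log\Big(1+\frac\tau u\Big)-\tau\log(u+\tau).$$
For $u\gg\tau$, the first part of $\varphi$ is about $\tau/u$. This is the $P$-Boosting weight for a virtual sensor $K$.

*3) Obstacle repulsion:* For $x\in F^\circ$, set
$$w(x)=\varepsilon^{-m}\int_{\mathbb R^m\setminus F}k\Big(\frac{x-y}{\varepsilon}\Big)dy,\qquad k(z)=(|z|^{-1}-1)_+^{m+3}.$$

The *boosted objective* and the *boosted gradient* are
$$\hat H(\mathbf s)=J(\mathbf s)+Q(\mathbf s)-\frac1N\sum_iw(s_i),\qquad \hat d_i=\nabla_i\hat H.\tag{4}$$
For globally Lipschitz $H$, the vector $\hat d_i$ is a local average of the original gradient plus a term that does not involve $H$.

### B. Performance benchmark

For a probability measure $\pi$, let $\mathbf Y$ consist of $N$ independent samples from $\pi$. Define
$$\mathcal H(\pi)=\mathbb EH(\mathbf Y),\qquad \mathcal J(\pi)=\mathbb EJ(\mathbf Y),\qquad H^{\rm iid}=\sup_{\pi(F_\varepsilon)=1}\mathcal J(\pi).$$
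Thus $H^{\rm iid}$ is the best expected value available to a fully informed planner who deploys the agents i.i.d., with placement errors of order $\sigma$. Section IV compares it with $H^*$.

### C. Convergence criteria

A state $\mathbf s\in(F^\circ)^N$ is called *stable* if, for every $i$,
$$N|\hat d_i|\le\varepsilon,\qquad N\Delta_i\hat H\le1,\tag{5}$$
where $\Delta_i$ is the Laplacian in $s_i$. Every local maximum of $\hat H$ is stable. So is every state that no single agent can improve by a small move.

## III. Performance Analysis of Boosted Local Optima

Assumption 1 holds throughout this section.

### A. Properties of the three components

**Lemma 1.** The function $w\ge0$ is $C^3$ on $F^\circ$ and vanishes on $F_\varepsilon$. With $\xi=\varepsilon/D(x)$,
$$|\nabla^jw|\le C\varepsilon^{-j}\xi^{3+j}\quad(0\le j\le3),\qquad w\ge c\xi^3\ \text{ and }\ |\nabla w|\ge c\varepsilon^{-1}\xi^4\ \text{ if }\xi\ge4.\tag{6}$$
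Moreover, $|\Delta w|\le\varepsilon|\nabla w|^2+C\varepsilon^{-4}$.

*Proof:* For the upper bounds, integrate $|\nabla^jk(z)|\le C|z|^{-m-3-j}$ over $|z|\ge1/\xi$.

Now let $\xi\ge4$, and take the ball of radius $D(x)$ about a boundary point nearest to $x$. On this ball the integrand is at least $(\xi/4)^{m+3}$. The ball contains exterior volume at least $cD^m$ and boundary area at least $cD^{m-1}$. The volume bound gives $w\ge c\xi^3$. The area bound, the divergence theorem and (2) give
$$-v(x)\cdot\nabla w(x)=\varepsilon^{-m}\int_{\partial F}k\Big(\frac{x-y}\varepsilon\Big)\,v(x)\cdot n(y)\,dS(y)\ge c\varepsilon^{-1}\xi^4,$$
since $v(x)\cdot n(y)\ge c_0/2$ when $|x-y|\le\varepsilon$.

The last claim is immediate for $\xi<4$. For $\xi\ge4$ it follows from Young's inequality in the form $C\xi^5\le c\varepsilon\xi^8+C'\varepsilon^{-5/3}$. ∎

In particular, $\hat H\to-\infty$ at the boundary, so local maxima exist.

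**Lemma 2.**

(a) $N|\nabla_iJ|\le C/\sigma$, and $N\nabla_iJ$ is $\frac12$-Hölder in $s_i$ with constant $C\sigma^{-3/2}$.

(b) For $s_i$ in a ball contained in $F_b$, the Hessian $\nabla_i^2J$ exists. Its norm and its $\frac12$-Hölder constant are at most $Cb^{-1}\sigma^{-3/2}$.

(c) On $(F^\circ)^N$,
$$\sigma^2\sum_i\Delta_iJ=J-H.\tag{7}$$

*Proof:* Write $P_tH(\mathbf s)=\mathbb EH(\mathbf X)$ with $\mathbf X=\mathbf s+\sqrt t\,\mathbf Z$. Differentiating $j\ge1$ times in $s_i$ multiplies the integrand by $t^{-j/2}$ and by a mean-zero Hermite polynomial in $Z_i$. We may therefore subtract $H(s_i,\mathbf X_{-i})$ from $H(\mathbf X)$. Parts 1 and 3 of Assumption 1 give
$$|\nabla_i^jP_tH|\le Ct^{-j/2}\min\{1/N,\ \sqrt t/D(s_i)\},\qquad j=1,2,3.\tag{8}$$
A function bounded by $A$ with Lipschitz constant $A'$ has $\frac12$-Hölder constant at most $\sqrt{2AA'}$. Since $\mathbb ET^{-1/2}\le C/\sigma$ and $\mathbb ET^{-3/4}\le C\sigma^{-3/2}$, averaging over $t=T$ proves (a) and (b).

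For (c), we have $\sum_i\Delta_iP_tH=2\partial_tP_tH$, and part 3 gives $P_tH(\mathbf s)\to H(\mathbf s)$ as $t\to0$. Integration by parts against the density of $T$ yields (7). ∎

**Remark 1.** Identity (7) is the reason for taking $T$ exponential. At an interior local maximum of $J$ it gives $H\ge J$. The actual arrangement is then at least as good as its random perturbation.

Given $\mathbf s\in F^N$, draw $Y_2,\dots,Y_N$ independently from $\mu$ and define the *site value*
$$V(y)=N\,\mathbb EJ(y,Y_2,\dots,Y_N)+\text{const}.$$
Part 1 of Assumption 1 lets us choose the constant so that $0\le V\le1$. The bounds of Lemma 2(a) also hold for $\nabla V$. The next lemma shows that all agents respond to this one function.

**Lemma 3.** For every $\mathbf s\in F^N$ and every $i$,
$$|J(\mathbf s)-\mathcal J(\mu)|\le C\varepsilon,\qquad |N\nabla_iJ(\mathbf s)-\nabla V(s_i)|\le C\varepsilon.$$

*Proof:* Cover $F$ by $n_h\le Ch^{-m}$ disjoint cubes of side $h$. Compare $\mathbf s$ with $N$ samples from $\mu$, or $\mathbf s_{-i}$ with $N-1$ samples. By the binomial variance bound and Cauchy–Schwarz, the expected total discrepancy in cube counts is at most $\sqrt{n_hN}+2\le CNh$. Match points within cubes where possible, and arbitrarily otherwise. The expected total displacement is at most $CNh$. Symmetry and Lemma 2(a) give the first claim, with error $Ch/\sigma$.

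For $j\ne i$ we have $\nabla_i\nabla_jP_tH=t^{-1}\mathbb E[H(\mathbf X)Z_iZ_j^{\top}]$. This expectation is unchanged if $H(\mathbf X)$ is replaced by its mixed difference formed with independent copies of $X_i$ and $X_j$. The density of $X_j$, even when weighted by $|Z_j|$, is at most $Ct^{-m/2}$. Part 2 of Assumption 1 thus gives
$$|\nabla_i\nabla_jP_tH|\le CN^{-2}t^{-1}(1+t^{-m/2}).$$
Put $t_0=\varepsilon^{14}$. By the matching, times $T\ge t_0$ contribute at most $Ch\,t_0^{-1-m/2}=C\varepsilon^{m+2}$ to the second error. By (8), the remaining times contribute at most $C\,\mathbb E[T^{-1/2};T<t_0]\le C\sqrt{t_0}/\sigma^2=C\varepsilon$. ∎

For the density term, define
$$\Theta(u)=-u\varphi'(u)=\frac{\tau(1+u)}{u+\tau},\qquad g=\Theta(\rho)\nabla\log\rho,\qquad I=\int\Theta(\rho)\frac{|\nabla\rho|^2}{\rho}.$$
Then $g=-\nabla[\varphi(\rho)]$. Since $\tau\le\Theta\le1$,
$$\int\rho|g|^2\le I,\qquad\int\rho|\nabla\log\rho|^2\le I/\tau.\tag{9}$$
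We also record that $0<\rho\le h^{-m}$, and that
$$|\tau\log(u+\tau)|\le\varepsilon\qquad(0\le u\le h^{-m}).\tag{10}$$

**Lemma 4.** For $\mathbf s\in F^N$, we have $N\nabla_iQ=-(K*g)(s_i)$ and $\sum_i\Delta_iQ\ge I-C$.

*Proof:* The density $\rho$ is a finite Gaussian mixture, so differentiation under the integral and integration by parts are justified. They give the first formula and, with $K_i=K(\cdot-s_i)$,
$$\sum_i\Delta_iQ=\int\varphi(\rho)\Delta\rho-\frac1{N^2}\sum_i\int\frac{\Theta(\rho)}{\rho}|\nabla K_i|^2.$$
The first integral equals $I$. For the remaining term, use $\Theta\le1$, $\sum_iK_i=N\rho$, and
$$|\nabla K_i(x)|^2\le Ch^{-m-2}e^{-\operatorname{dist}(x,F)^2/(4h^2)}K_i(x).$$
Its magnitude is at most $C/(Nh^{m+2})=C$. ∎

### B. Local arrangement of the agents

**Lemma 5.** Every stable state satisfies
$$H(\mathbf s)\ge J(\mathbf s)-C\varepsilon,\qquad I+\int|\nabla w|^2d\mu\le C\sigma^{-2},\qquad\mu(F\setminus F_{\varepsilon^2})\le C\varepsilon.$$

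*Proof:* The first condition in (5), with Lemmas 2(a) and 4, gives $|\nabla w(s_i)|\le|(K*g)(s_i)|+C/\sigma$. By Jensen's inequality and (9),
$$\int|\nabla w|^2d\mu\le2I+C\sigma^{-2}.\tag{11}$$
Sum the second condition in (5) over all agents. Using (7), (11) and Lemmas 1 and 4,
$$\frac{J-H}{\sigma^2}+I\le C+\int\Delta w\,d\mu\le2\varepsilon I+C\varepsilon\sigma^{-2}.$$
Hence $J-H+\sigma^2I/2\le C\varepsilon$. This proves the first claim. Since $|J-H|\le1$, it also gives $I\le C\sigma^{-2}$, and (11) completes the second claim. Finally, $|\nabla w|^2\ge c\varepsilon^{-10}$ outside $F_{\varepsilon^2}$, so Markov's inequality gives the third. ∎

### C. Global allocation of the agents

Let $\chi$ be a fixed smooth even probability density on the unit ball, rescaled to radius $\ell$. Define
$$a=e^{-\varphi(\rho)}=\rho(\rho+\tau)^{\tau-1},\qquad U=\chi*(e^{-V}a).$$
By (10),
$$1-\frac{\tau}{\rho+\tau}-C\varepsilon\le a\le1+C\varepsilon.\tag{12}$$
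Informally, $U$ is close to $e^{-V}$ in well-populated regions and is never much larger than $e^{-V}$. The next lemma shows that $U$ is almost constant away from obstacles, even across sparsely populated regions.

**Lemma 6.** Fix $c_1>0$. At a stable state,
$$|\nabla U+U\nabla w|\le C\varepsilon\quad\text{on }F_{c_1\varepsilon^2},\tag{13}$$
where $C$ may also depend on $c_1$.

*Proof:* Fix $y\in F_{c_1\varepsilon^2}$. Let $S\sim\mu$ and $X=S+hZ$, where $Z$ is an independent standard Gaussian. Then $X$ has density $\rho$. Set
$$\psi(x)=\chi(y-x)\,e^{-V(x)}(\rho(x)+\tau)^{\tau-1}.$$
We have $\mathbb E\psi(X)=U(y)\le2$. Also, $\nabla(e^{-V}a)=e^{-V}a\,(g-\nabla V)$. Therefore
$$\nabla U(y)+U(y)\nabla w(y)=\mathbb E[\psi(X)(E_1+E_2+E_3)],$$
where
$$\begin{aligned}E_1&=g(X)-(K*g)(S),\\E_2&=(K*g)(S)-\nabla V(S)+\nabla w(S),\\E_3&=\nabla V(S)-\nabla V(X)+\nabla w(y)-\nabla w(S).\end{aligned}$$

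For $E_1$, note that $(K*g)(S)=\mathbb E[g(X)\mid S]$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\psi(X)\mid S)\le h^2\mathbb E[|\nabla\psi(X)|^2\mid S]$. Moreover,
$$|\nabla\psi|\le C\tau^{-1}\ell^{-m}\big(\ell^{-1}+\sigma^{-1}+|\nabla\log\rho|\big).$$
By (9) and Lemma 5, $\|\nabla\psi\|_{L^2(\rho)}\le C\tau^{-1}\ell^{-m-1}$ and $\|g\|_{L^2(\rho)}\le C/\sigma$. Cauchy–Schwarz now yields
$$|\mathbb E[\psi(X)E_1]|\le Ch\,\tau^{-1}\ell^{-m-1}\sigma^{-1}=C\varepsilon^3.$$

For $E_2$, condition (5) and Lemmas 3 and 4 give $|E_2|\le C\varepsilon$.

For $E_3$, suppose first that $|X-S|\le\ell^2$ and $\psi(X)\ne0$. Then $|S-y|\le2\ell$, and (6) gives $|\nabla^2w|\le C\varepsilon^{-7}$ on that ball. Thus
$$|E_3|\le C\sigma^{-3/2}\ell+C\varepsilon^{-7}\ell\le C\varepsilon.$$
The event $|X-S|>\ell^2$ is independent of $S$ and has probability at most $Ce^{-c/\ell^2}$. The quantities $\sup\psi$, $\sup|\nabla V|$, $|\nabla w(y)|$ and $\mathbb E|\nabla w(S)|$ are polynomially bounded in $1/\varepsilon$. This event therefore also contributes at most $C\varepsilon$. ∎

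We can now prove the main result.

**Theorem 1.** Under Assumption 1, every stable state, and in particular every local maximum of $\hat H$, satisfies
$$H(\mathbf s)\ge\mathcal J(\mu)-C\varepsilon,\qquad\sup_{F_\varepsilon}V\le\int V\,d\mu+C\varepsilon.\tag{14}$$
Consequently:

(a) If $\pi\mapsto\mathcal H(\pi)$ is concave, then $H(\mathbf s)\ge H^{\rm iid}-C\varepsilon$.

(b) If $H$ is the restriction of a nonnegative monotone submodular function of finite collections of agents, then $H(\mathbf s)\ge\frac12\sup_{F_\varepsilon^N}J-C\varepsilon$.

*Proof:* The first inequality in (14) follows from Lemmas 3 and 5. For the second, fix $y^*\in F_\varepsilon$. We claim that
$$U(y)\le U(y^*)+C\varepsilon\qquad\text{for all }y\in F_{\varepsilon^2}.\tag{15}$$

If $D(y)<\varepsilon/4$, follow the unit vector field $-\nabla w/|\nabla w|$ from $y$ until the clearance reaches $\varepsilon/4$. Along this curve $w\le w(y)\le C\varepsilon^{-3}$, so by (6) the curve stays in $F_{c\varepsilon^2}$. Also by (6), $w^{-1/3}$ stays bounded and increases at rate at least $c/\varepsilon$. The curve therefore has length at most $C\varepsilon$. By (13), the derivative of $U$ along it is at least $U|\nabla w|-C\varepsilon\ge-C\varepsilon$.

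It thus suffices to prove (15) for $y\in F_{\varepsilon/4}$. Join $y$ to $y^*$ by a path of bounded length in $F_{c\varepsilon}$. There $w\le C$, so (13) gives $|\nabla(e^wU)|\le C\varepsilon$. Since $w(y)\ge0=w(y^*)$, claim (15) follows.

Now use (15), the mass bound of Lemma 5, the upper bound in (12), and $|\nabla V|\le C/\sigma$. They give
$$\int U\,d\mu\le U(y^*)+C\varepsilon\le e^{-V(y^*)}+C\varepsilon.\tag{16}$$

For a lower bound, let $\omega=\tau/(\rho+\tau)$ within distance $1$ of $F$, and let $\omega=0$ elsewhere. By (12), $U\ge e^{-V}-\chi*\omega-C\varepsilon$ on $F$. Since $0\le\omega\le1$,
$$\begin{aligned}\int\chi*\omega\,d\mu&\le\int\omega\rho+\|\chi*\mu-\chi*\rho\|_1+\|\chi*\rho-\rho\|_1\\&\le C\tau+Ch/\ell+\ell\|\nabla\rho\|_1\le C\varepsilon.\end{aligned}$$
The last step uses $\|\nabla\rho\|_1\le\sqrt{I/\tau}\le C\varepsilon^{-4}$. With (16) and Jensen's inequality, we obtain
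$$e^{-\int Vd\mu}\le\int e^{-V}d\mu\le e^{-V(y^*)}+C\varepsilon.$$
As $0\le V\le1$, this proves (14).

For (a), $\mathcal J(\pi)$ is an average of $\mathcal H$ over Gaussian convolutions of $\pi$, so $\mathcal J$ is concave. Its derivative at $\mu$ toward $\pi$ is $\int V\,d(\pi-\mu)$. If $\pi(F_\varepsilon)=1$, then (14) gives
$$\mathcal J(\pi)\le\mathcal J(\mu)+\int V\,d(\pi-\mu)\le H(\mathbf s)+C\varepsilon.$$

For (b), we use the argument of Vetta [19]. For any two states $\mathbf X,\mathbf X'$, monotonicity and submodularity give
$$H(\mathbf X')\le H(\mathbf X)+\sum_i\big[H(X_i',\mathbf X_{-i})-H(\mathbf X_{-i})\big]\le2H(\mathbf X)+\sum_i\big[H(X_i',\mathbf X_{-i})-H(\mathbf X)\big].$$
Take $\mathbf X=\mathbf Y+\sqrt T\mathbf Z$ with $\mathbf Y\sim\mu^{\otimes N}$. Take $\mathbf X'=\mathbf s'+\sqrt T\mathbf Z'$ with $\mathbf s'\in F_\varepsilon^N$ and an independent Gaussian $\mathbf Z'$. The last sum has expectation $\frac1N\sum_iV(s_i')-\int Vd\mu\le C\varepsilon$. Hence $J(\mathbf s')\le2\mathcal J(\mu)+C\varepsilon$, and (14) finishes the proof. ∎

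### D. Convergence of the DBS

Say that $H$ has *range* $\delta_H$ if $H(y,\mathbf s_{-i})-H(y',\mathbf s_{-i})$ depends only on $y$, $y'$ and the agents within distance $\delta_H$ of these two points. The neighbors of agent $i$ are
$$B_i=\{j\ne i:|s_j-s_i|\le\delta_H+\varepsilon\}.$$
Fix a step length $\beta=N^{-30}$ and a threshold $\vartheta=\beta^2/(8mN)$.

**Lemma 7.** The change in $\hat H$ caused by a feasible step of length $\beta$ by agent $i$ is determined, to accuracy $\vartheta$, by: (i) the states of $i$ and its neighbors, (ii) the differences of $H$ for positions of agent $i$ within $\varepsilon$ of $s_i$, and (iii) the part of $F$ within $2\varepsilon$ of $s_i$.

*Proof:* The change in $w$ is determined exactly. For $J$, the probability that some $|\sqrt TZ_j|$ exceeds $\varepsilon/3$ is at most $CNe^{-c/\varepsilon^2}$. Outside this event, non-neighbors do not affect the change in $H$.

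For $Q$, (10) gives $|\varphi(u)|\le1+u^{-1/2}$. Hence
$$|f(u)-f(u')|\le|u-u'|+2|u-u'|^{1/2}\qquad\text{on }[0,h^{-m}].\tag{17}$$
Restrict the integral for the change in $Q$ to the ball of radius $\varepsilon/2$ about $s_i$, and delete the non-neighbors from $\rho$. By (17) and Gaussian decay, the error is at most $N^Ce^{-c\varepsilon^2/h^2}$. Both errors are smaller than any fixed power of $1/N$. ∎

**Algorithm 1** (DBS). Agents are activated one at a time, in any order in which each agent recurs. An activated agent $i$ does the following.

1. Form a finite set of unit directions containing $\pm e_1,\dots,\pm e_m$, for any orthonormal frame. The set may also contain the direction of $\hat d_i$.
2. For each direction, estimate to accuracy $\vartheta$ the gain in $\hat H$ from a step of length $\beta$.
3. Take the best step if its estimated gain exceeds $2\vartheta$. Otherwise stay in place.

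**Theorem 2.** Start from any state in which all clearances are at least $1/N$. Then Algorithm 1 keeps every agent in $F^\circ$ and makes at most $CN^{64}$ moves. Its final state is stable, and so satisfies Theorem 1.

*Proof:* By (17), $|Q|\le1+2\int\sqrt\rho\le C$. By (6), the initial value of $\hat H$ is at least $-C\varepsilon^3N^3$. Every move increases $\hat H$ by at least $\vartheta$. Each visited state therefore has $w(s_i)\le C\varepsilon^3N^4$, which forces $D(s_i)\ge cN^{-4/3}\ge2N^{-2}$. By induction, all trial steps are feasible. Since $\hat H\le C$, there are at most $CN^3/\vartheta\le CN^{64}$ moves.

Next we bound the derivatives of $Q$. We have $\rho\ge K_i/N$ and $|\varphi^{(j)}(\rho)|\le C\rho^{-j}$ for $j=1,2$. We also have $|\varphi(\rho(x))|\le C\log N+|x-s_i|^2/h^2$. Differentiation under the integral gives $N|\nabla_i^jQ|\le Ch^{-3}\log N$ for $1\le j\le3$. Combine this with Lemmas 1 and 2(b). On the ball of radius $\beta$ about $s_i$, the matrix $N\nabla_i^2\hat H$ then has norm and $\frac12$-Hölder constant at most $N^{13}$.

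At the final state, every coordinate step has true gain at most $3\vartheta$. For each coordinate direction $e$ of agent $i$, Taylor's formula gives
$$N|\partial_e\hat H|\le\frac{3N\vartheta}\beta+N^{13}\beta,\qquad N\partial_e^2\hat H\le\frac{6N\vartheta}{\beta^2}+N^{13}\sqrt\beta=\frac3{4m}+N^{-2}.$$
These bounds imply (5). ∎

After termination, the agents may return to the normal mode of [1]. Any update that does not decrease $H$ preserves the guarantee.

### E. Discussion

*1) Information requirements:* The agents know $N$ and the local data in Lemma 7. They need no memory and no random moves, since the expectation defining $J$ is a deterministic integral. Theorem 2 counts moves and does not include the cost of quadrature.

*2) Necessary range:* The extra range used above is a negative power of $N$. For $m\ge2$, it cannot be reduced to $r_0=cN^{-1/m}$ with $c$ small. Suppose a memoryless rule sees the objective only within $r_0$ of the agents, and let $\mathbf s^0$ be an equilibrium for $H\equiv0$. Then $\mathbf s^0$ is also an equilibrium for
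$$H(\mathbf s)=\frac1N\sum_i\min\Big\{1,\Big(\min_j|s_i-s_j^0|/r_0-1\Big)_+\Big\}.$$
This objective satisfies Assumption 1 and has linear $\mathcal H$. Yet $H(\mathbf s^0)=0$, while uniform placement shows that $H^{\rm iid}\ge1/2$.

## IV. Application to the Coverage Control Problem

### A. Basic coverage control problem formulation

We use the model of [1], [3] with identical sensors. Let $F\subset\mathbb R^2$ be a polygon with polygonal obstacles, subject to the conditions of Section II. Let the event density $R\ge0$ be Lipschitz on $F$. Let $p:[0,\infty)\to[0,1]$ be nonincreasing and zero beyond a radius $\delta$, and put $p_0=p(0)$. We also regard $p$ as a radial function on $\mathbb R^2$.

An agent at $y$ detects an event at $x$ with probability $\hat p(x,y)=p(|x-y|)\,1_{\{[x,y]\subset F\}}$. The objective is
$$H(\mathbf s)=\int_FR(x)P(x,\mathbf s)\,dx,\qquad P(x,\mathbf s)=1-\prod_i\big(1-\hat p(x,s_i)\big).\tag{18}$$

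**Assumption 2.** The total sensing capacity is bounded: $0<N\|p\|_1\le L$.

The profile $p$ may depend on $N$. Assumption 2 admits weak sensors of fixed range. It also admits sensors with $p_0=1$ whose range is of order $N^{-1/2}$. From now on, constants may depend on $F$, $R$ and $L$, but not on $p$ or $N$.

### B. Applying the boosting function

The objective (18) has range $2\delta$. Conditionally on $T$, the perturbations of the agents are independent, so
$$J(\mathbf s)=\mathbb E\int_FR(x)\Big[1-\prod_i\big(1-p_T(x,s_i)\big)\Big]dx,\qquad p_t(x,y)=\mathbb E\,\hat p(x,y+\sqrt tZ_1).$$
Thus $J$ is a one-parameter average of coverage objectives with blurred sensors, and it requires no high-dimensional integration. Similarly,
$$\mathcal H(\pi)=\int_FR(x)\Big[1-\Big(1-\int\hat p(x,y)\,\pi(dy)\Big)^N\Big]dx,\tag{19}$$
which is concave in $\pi$.

We will use the following observation twice.

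**(V)** Consider a continuous one-parameter family of segments with endpoints in $F^\circ$. If one member lies in $F$ and another does not, then some member contains a vertex of $F$.

Indeed, some member lies in $F$ and touches $\partial F$. If it touches the interior of an edge, then it runs along that edge and contains the edge's endpoints.

**Lemma 8.** There is a constant $C_1$ such that $H/C_1$ satisfies Assumption 1.

*Proof:* Moving one agent changes $H$ by at most $\|R\|_\infty\|p\|_1$. A mixed difference is at most $\|R\|_\infty\sum_{u,u'}(p*p)(u-u')$. Hence parts 1 and 2 hold with $\kappa=p*p/\|p\|_1^2$.

For part 3, we may assume that $|y-y'|\le D(y)/2$. Writing $p$ as a superposition of indicators of discs gives
$$\int_F\big|p(|x-y|)-p(|x-y'|)\big|\,dx\le C|y-y'|.$$
Suppose that exactly one of $y,y'$ sees a point $x\in F^\circ$. By (V), some vertex lies within $|y-y'|$ of the segment $[y,x]$. Every vertex is at distance at least $D(y)$ from $y$. Such points $x$ therefore lie in a bounded number of wedges at $y$, each of angle at most $C|y-y'|/D(y)$. ∎

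We apply (4) and Algorithm 1 to $H/C_1$.

### C. Performance of the DBS

To compare $H^{\rm iid}$ with $H^*$, we show that any deployment can be moved away from the obstacles at little cost. The estimate must be uniform in the sensing radius.

**Lemma 9.** Let $r>0$ be small, let $|z|\le c_0r/4$, and let $M_z(x)=x+rv(x)+z$ act on each agent. Then $H(M_z\mathbf s)\ge H(\mathbf s)-Cr$ for all $\mathbf s\in F^N$.

*Proof:* Choose a constant $\delta_0>0$ with $2\operatorname{Lip}(v)\delta_0\le c_0/4$. Let $[y,x]\subset F$ with $x\in F^\circ$. Move both endpoints by the maps $\mathrm{id}+\lambda(rv+z)$, for $0\le\lambda\le1$. The point of the moving segment that corresponds to $u\in[y,x]$ lies within
$$\lambda\big(2r\operatorname{Lip}(v)|u-y|+|z|\big)$$
of $u+\lambda rv(u)$. By (2), it is in $F^\circ$ whenever $\lambda>0$ and $|u-y|\le\delta_0$. The endpoint corresponding to $x$ also stays in $F^\circ$.

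Visibility can thus be lost only on the part of the segment with $|u-y|\ge\delta_0$. If this part starts on $\partial F$ at $\lambda=0$, it already contains a vertex, by the argument for (V). Otherwise (V) applies to it. In both cases, a loss of visibility requires a vertex within $Cr$ of that part. The affected points $x$ have total area at most $Cr$, and they satisfy $p(|x-y|)\le p(\delta_0)\le C/N$.

The map $M_z$ stretches distances by a factor at most $1+Cr$. Therefore
$$\int_F\big(\hat p(x,y)-\hat p(M_zx,M_zy)\big)_+dx\le\big(1-(1+Cr)^{-2}\big)\|p\|_1+\frac{Cr}N\le\frac{C'r}N.$$
The function $P$ is nondecreasing and $1$-Lipschitz in each detection probability. Summing over the agents gives
$$\int_FR(x)P(M_zx,M_z\mathbf s)\,dx\ge H(\mathbf s)-Cr.$$
Finally, $M_z$ is injective, maps $F$ into $F$, and satisfies $R(M_zx)\det\nabla M_z(x)\ge R(x)-Cr$. A change of variables completes the proof. ∎

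**Theorem 3.** Under Assumption 2, every local maximum of the boosted coverage objective, and every final state in Theorem 2, satisfies
$$H(\mathbf s)\ge\alpha_1H^*-CN^{-1/128},\qquad\alpha_1=\frac{1-e^{-p_0}}{p_0}.$$
If $\delta\le N^{-1/32}$ and $q=-\log(1-p)$ is integrable, the same bound holds with $\alpha_2=\|p\|_1/\|q\|_1$ in place of $\alpha_1$.

*Proof:* Here $\varepsilon=N^{-1/128}$. By (19), Lemma 8 and Theorem 1(a), it suffices to bound $H^{\rm iid}$ from below.

Fix $\mathbf s^*\in F^N$ and put $r=8\varepsilon/c_0$. Let $z'$ have the density $\chi$, rescaled to radius $\varepsilon$. Let $\pi_z$ be the average over $z'$ of the empirical measures of $M_{z+z'}\mathbf s^*$. For $|z|\le\varepsilon$, this measure is supported in $F_\varepsilon$, and Lemma 9 gives
$$H(M_{z+z'}\mathbf s^*)\ge H(\mathbf s^*)-C\varepsilon.\tag{20}$$
By concavity, $\mathcal J(\pi_0)\ge\mathbb E\,\mathcal H(\pi_z)$ with $z=\sqrt TZ_1$. Also, $\Pr(|z|>\varepsilon)\le C\varepsilon$. It remains to bound $\mathcal H(\pi_z)$ for $|z|\le\varepsilon$.

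For $\alpha_1$, we use the inequality
$$1-e^{-\sum_ix_i}\ge\alpha_1\Big(1-\prod_i(1-x_i)\Big),\qquad 0\le x_i\le p_0.\tag{21}$$
The difference of the two sides is concave in each $x_i$, so it suffices to check $x_i\in\{0,p_0\}$. With $n$ nonzero entries, (21) reduces to $\sum_{j<n}e^{-jp_0}\ge\sum_{j<n}(1-p_0)^j$, which holds term by term. By (19) and (21), the empirical measure of any state $\mathbf s'$ has $\mathcal H$-value at least $\alpha_1H(\mathbf s')$. Concavity and (20) then give $\mathcal H(\pi_z)\ge\alpha_1H(\mathbf s^*)-C\varepsilon$.

For $\alpha_2$, Jensen's inequality and (20) give
$$H(\mathbf s^*)-C\varepsilon\le\int_FR\,\big(1-e^{-Nq*\pi_z}\big).$$
The measure $\pi_z$ has a $C\varepsilon^{-3}$-Lipschitz density. The functions $p$ and $\alpha_2q$ have the same integral, at most $L/N$, and vanish beyond $\delta\le\varepsilon^4$. Hence $|Np*\pi_z-\alpha_2Nq*\pi_z|\le C\varepsilon$. No agent in $F_\varepsilon$ is occluded within its range. Using (19) and $1-e^{-\alpha_2u}\ge\alpha_2(1-e^{-u})$, we get
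$$\mathcal H(\pi_z)\ge\int_FR\,\big(1-e^{-Np*\pi_z}\big)\ge\alpha_2H(\mathbf s^*)-C\varepsilon.$$
Taking the supremum over $\mathbf s^*$ proves both claims. ∎

The constant $\alpha_1$ is the known Poisson rounding ratio for this type of coverage function [20]. What is new is that every local maximum of a fixed local transformation attains it asymptotically.

### D. Discussion

*1) Sensing models:* For every profile, $\alpha_1\ge1-1/e$. Since $\alpha_1\ge1-p_0/2$, all boosted local maxima are asymptotically globally optimal when $p_0\to0$. For the exponential sensor $p(t)=e^{-\lambda t}1_{\{t\le\delta\}}$ of [1],
$$\alpha_2=\frac{\int_0^{\lambda\delta}te^{-t}\,dt}{-\int_0^{\lambda\delta}t\log(1-e^{-t})\,dt}\ \longrightarrow\ \frac1{\zeta(3)}\approx0.83\qquad(\lambda\delta\to\infty).$$

*2) Comparison with the original objective:* Without boosting, no positive fraction can be guaranteed. Let $R$ be supported on two discs more than $2\delta$ apart, with arbitrarily little mass on the first. Place all agents within $\delta$ of the first disc so as to cover it optimally. This state is a local maximum of $H$, and its ratio to $H^*$ is arbitrarily small. The $\Phi$- and $P$-Boosting families only reweight $R$, so they exert no force on an agent that senses no events. Their flows cannot carry an agent across the gap.

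## V. Conclusion

A single boosting function, independent of the application, gives a global performance guarantee at every local optimum for a broad class of large multi-agent systems. Its smoothed objective controls the arrangement of nearby agents, and its density term controls their allocation across the feasible space. Two questions remain open. The first is whether the exponents can be improved enough to cover teams of practical size. The second is whether an affine local boosting function can guarantee the full optimum $H^*$ for strong sensors.
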